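# The Complexity of Interpolants over Finite Structures for Two-Variable First-Order Logic with Two Equivalence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite interpolant for sentences $\varphi$ and $\psi$ is a property of finite structures in their shared signature that follows from $\varphi$ and implies $\psi$. In two-variable logic with one equivalence relation, every finitely valid implication has a first-order finite interpolant. We ask how hard interpolants can be to evaluate with two equivalence relations, where finite validity is still decidable. If the classes of the two relations have finite intersections in every countermodel to the implication, we show that some interpolant is decidable in quasi-polynomial time. Without this restriction, there is a finitely valid implication with no interpolant in fixed-point logic with counting. Assuming that low-noise learning parity with noise is hard for circuits of quasi-polynomial size, it has no interpolant computable by such circuits either. These results carry over to the guarded fragment with constants. Our method also gives polynomial-time interpolants for all finitely valid implications of two-variable logic with counting.

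## 1. Introduction

By Craig's theorem, whenever a first-order ($\mathsf{FO}$) sentence $\varphi$ entails $\psi$, some $\mathsf{FO}$-sentence in their shared signature follows from $\varphi$ and implies $\psi$. Once found, such an interpolant can be evaluated on finite structures in polynomial time.

The two-variable fragment $\mathsf{FO^2}$ does not always contain its own interpolants, but it is decidable whether it does for a given implication [1]. Wolter and Zakharyaschev [2] showed that this problem is undecidable for $\mathsf{FO^22E}$, the extension with two equivalence relations, and for its guarded version with constants, $\mathsf{GF^22E_c}$. Separability by $\mathsf{FO^2}$-formulas was later shown to be undecidable for $\mathsf{C^2}$, the extension with counting [3]; see [4] for a survey. These results concern arbitrary structures, where a valid implication always has an $\mathsf{FO}$-interpolant.

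However, $\mathsf{FO^22E}$ lacks the finite model property, and Craig's theorem does not apply to implications that hold only in finite structures. If all such $\mathsf{FO}$-implications had polynomial-time interpolants, then $\mathrm{P}=\mathrm{NP}\cap\mathrm{coNP}$; see [5, 6]. For $\mathsf{FO^22E}$ there is more hope. Its finite validity problem is decidable by integer programming [7], so its implications hold for simple counting reasons. *Can such a reason always be turned into an efficient test on the shared part of a structure?* We know of no earlier work on this question.

We show that the answer depends on the *cells*, the non-empty intersections of a class of one equivalence with a class of the other. If no countermodel to the implication has an infinite cell, then there is a quasi-polynomial-time interpolant (Theorem 9). Without this condition, there is a fixed implication with no interpolant in fixed-point logic with counting (Theorem 11). It has none with quasi-polynomial-size circuits either, unless such circuits solve learning parity with noise (LPN) at noise rate $\Theta(1/\sqrt n)$ (Theorem 14). For $\mathsf{C^2}$, polynomial-time interpolants always exist (Theorem 16). Throughout, the sentences are fixed and complexity is measured in the size of the structure.

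Our algorithm combines linear and integer relaxations in the manner of [8, 9] with Yannakakis's protocol for cliques and independent sets [10]. Its analysis uses the passage from first-order proofs to shallow decision trees [11] and model constructions in the tradition of [7, 12, 13]. The main step obtains, from the failure of the algorithm, an infinite model in which one can count, an idea related to [14]. The lower bound follows the cryptographic approach to propositional interpolation [15, 16, 17]; its ingredients are credited in Section 4.

Section 2 fixes the terminology. Sections 3 and 4 prove the upper and lower bounds for $\mathsf{FO^22E}$. Section 5 treats guarded, counting and description logics, and Section 6 lists open problems.

## 2. Preliminaries

Predicate symbols are unary or binary, and $E_1,E_2$ are always interpreted as equivalence relations. A *cell* is a class of $E_1\cap E_2$. We consider three logics, all with equality:

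- $\mathsf{FO^22E}$ consists of the constant-free formulas with two variables;
- $\mathsf{GF^22E_c}$ admits constants but requires every quantifier to be guarded by an atom;
- $\mathsf{C^2}$ has two variables and the quantifiers $\exists^{\ge k}$, but not $E_1,E_2$.

We work with sentences, as free variables and constants can be replaced by unary predicates declared to be singletons. We write $\varphi\models_{\rm fin}\psi$ for entailment over finite structures. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

**Definition 1.** Let $\varrho=\mathit{sig}(\varphi)\cap\mathit{sig}(\psi)$. A finite $\varrho$-structure is *positive* if it expands to a model of $\varphi$, and *negative* if it expands to a model of $\neg\psi$. A *finite interpolant* for $\varphi$ and $\psi$ is an isomorphism-closed class of finite $\varrho$-structures containing all positive structures and no negative ones.

A finite interpolant exists iff $\varphi\models_{\rm fin}\psi$. The case of one equivalence follows at once from known results.

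**Proposition 1.** *If $\varphi,\psi$ are $\mathsf{FO^22E}$-sentences without $E_2$ and $\varphi\models_{\rm fin}\psi$, then they have an $\mathsf{FO}$-definable finite interpolant.*

*Proof.* With one equivalence, $\mathsf{FO^2}$ has the finite model property [18], so $\varphi\models\psi$. Add the equivalence axioms to those of $\varphi$ and $\neg\psi$ that contain $E_1$, and apply Craig's theorem. ∎

With two equivalences this fails, even for cells of size at most two. Let $\varphi$ say that $E_1$ splits the domain into pairs, and let $\neg\psi$ say that $E_2$ splits it into pairs and one singleton. Then the only interpolant is even cardinality. For a second example, share a graph and a set $U$ of additional points. Let $\varphi$ use $E_1$ to match $U$ with a proper subset of a clique, and let $\neg\psi$ say that every $E_2$-class is independent and meets $U$. An interpolant must separate graphs with a $(|U|+1)$-clique from $|U|$-colourable ones, a task solved in polynomial time by semidefinite programming [19].

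A *constraint system* has finitely many variables with finite non-empty domains and a set of *forbidden patterns*. A *pattern* is a partial assignment, and its size is the number of variables it assigns. A *solution* is a total assignment containing no forbidden pattern. A *decision tree* queries variables adaptively, and we identify each branch with the pattern of its answers. The tree *reads* $p$ under a total assignment $g$ if the branch followed by $g$ contains $p$.

## 3. Quasi-Polynomial Interpolants for $\mathsf{FO^22E}$ with Finite Cells

Fix $\mathsf{FO^22E}$-sentences with $\varphi\models_{\rm fin}\psi$. Using disjoint sets of fresh symbols, put each of $\varphi$ and $\neg\psi$ into Skolemised Scott normal form [12]
$$\forall x,y\,\alpha(x,y)\ \wedge\ \bigwedge_j\forall x\,\beta_j(x,f_j(x)),$$
where $\alpha$ and the $\beta_j$ contain no quantifiers or function symbols. Let $T_0$ consist of these two sentences, the equivalence axioms, and axioms making a fresh symbol $<$ a linear order. An *input* is a finite $\varrho$-structure $\mathfrak M$, and $n$ is its size. Constants hidden in $O(\cdot)$ never depend on the input.

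The algorithm writes the search for an expansion of $\mathfrak M$ satisfying $\varphi$ as a constraint system and tries to refute it by linear equations. Expansions satisfying $\neg\psi$ appear only in the analysis. If the refutation failed on negative inputs, the solutions of the equations would tell us how to assemble a finite model of $\varphi\wedge\neg\psi$.

### 3.1. Presentations

**Definition 2.** A *presentation of depth* $d=d(n)\ge1$ of a finite universal theory $T$ consists of:

- an isomorphism-invariant construction of a constraint system $\mathcal P(\mathfrak M)$ for each input, which has a solution if $\mathfrak M$ is positive;
- for each negative $\mathfrak M$, decision trees over $\mathcal P(\mathfrak M)$ of depth at most $d$, one for every entry $R(\boldsymbol a)$ or $f(\boldsymbol a)$ of every symbol of $T$.

Thus every total assignment $g$, solution or not, determines a structure $\mathfrak M_g$ on the domain of a negative $\mathfrak M$. We require every axiom $\forall\boldsymbol x\,\eta$ of $T$ to *hold locally*: for all negative $\mathfrak M$ and all $\boldsymbol a$, some tree of depth $O(d)$ reads a forbidden pattern under every $g$ with $\mathfrak M_g\not\models\eta(\boldsymbol a)$.

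A presentation is *efficient* if $d$ is polylogarithmic and $\mathcal P(\mathfrak M)$ is computable in quasi-polynomial time. The trees need not be efficiently computable. A fixed term or quantifier-free formula can be *evaluated* in $\mathfrak M_g$ with $O(d)$ queries, by running the trees of the required entries.

**Lemma 2.** *The theory $T_0$ has a presentation of depth $1$ in which $\mathcal P(\mathfrak M)$ is computable in polynomial time.*

*Proof.* The variables are the entries of the symbols outside $\varrho$ in the normal form of $\varphi$. Forbid the branches on which an instance of this normal form, or of the equivalence axioms for its symbols, evaluates to false. For negative $\mathfrak M$, interpret all other symbols by a fixed ordered expansion of $\mathfrak M$ satisfying the normal form of $\neg\psi$. ∎

**Lemma 3.** *Every universal consequence of sentences that hold locally also holds locally.*

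*Proof.* Let $\forall\boldsymbol x\,\eta$ be the consequence. By Herbrand's theorem, $\eta(\boldsymbol x)$ follows from finitely many instances of the given sentences at terms in $\boldsymbol x$. Evaluate these terms at $\boldsymbol a$ and run the trees of the resulting instances. ∎

We also need Skolem functions for formulas that mix the symbols of $\varphi$ and $\psi$. This is possible when the witness is unique.

**Lemma 4.** *Let $T$ have an efficient presentation, let $\theta(\boldsymbol x,\boldsymbol y)$ be quantifier-free, and suppose $T$ entails that, for each $\boldsymbol x$, at most one $\boldsymbol y$ satisfies $\theta$. Then $T$ extended with $\forall\boldsymbol x,\boldsymbol y\,(\theta(\boldsymbol x,\boldsymbol y)\to\theta(\boldsymbol x,\boldsymbol f(\boldsymbol x)))$, for fresh $\boldsymbol f$, has an efficient presentation.*

*Proof.* By Lemma 3, the uniqueness statement holds locally. Let $d'=O(d)$ bound the depth of its trees and of the evaluation of $\theta$. Let $V$ be the set of patterns of size at most $d'$. Call distinct $p,q\in V$ *neighbours* if they are incompatible, or if some tree of depth at most $d'$ reads a forbidden pattern under every $g\supseteq p\cup q$. This graph is computable from $\mathcal P(\mathfrak M)$ in quasi-polynomial time, by recursion on the depth.

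For $W\subseteq V$, let $W^+$ consist of the members of $W$ with at least $|W|/2$ neighbours in $W$. Starting from $V$, allow two moves from a set $W$:

- pass to the neighbours in $W$ of some $p\in W\setminus W^+$;
- pass to the non-neighbours in $W\setminus\{q\}$ of some $q\in W^+$.

Each move at least halves the set, so $|V|^{O(\log|V|)}$ sets are reachable. For each reachable $W$, add a variable $u_W$ with domain $W^+\cup\{\mathsf{none}\}$. Forbid $\{u_W\mapsto\mathsf{none}\}\cup p$ for $p\in W^+$, and forbid $\{u_W\mapsto q,\ v\mapsto a\}$ whenever $q$ gives $v$ a value other than $a$. Every old solution extends to a new one.

Now let $\mathfrak M$ be negative and fix $\boldsymbol a$. Let $Q\subseteq V$ be the set of branches $p$ on which some $\theta(\boldsymbol a,\boldsymbol b_p)$ evaluates to true. Distinct compatible members of $Q$ belong to different tuples $\boldsymbol b$, and so violate uniqueness. Hence $Q$ is a clique. The tree for $\boldsymbol f(\boldsymbol a)$ follows the protocol of [10], starting with $W=V$:

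1. If $Q$ contains some $p\in W\setminus W^+$, query the variables of $p$. Output $\boldsymbol b_p$ if $p\subseteq g$, and otherwise move to the neighbours of $p$.
2. If not, query $u_W$. On the answer $\mathsf{none}$, output an arbitrary tuple. On an answer $q\in Q$, output $\boldsymbol b_q$. On any other answer $q$, move to the non-neighbours of $q$.

Suppose an instance of the new axiom fails. Then some $p_0\in Q$ is contained in $g$, but the output does not satisfy $\theta$. If some answer $q$ in step 2 is not contained in $g$, querying its variables reveals a forbidden pattern.

Otherwise the run ended with $u_W=\mathsf{none}$, where $Q\cap W\subseteq W^+$. If $p_0\in W$, then $\{u_W\mapsto\mathsf{none}\}\cup p_0$ is forbidden. If $p_0\notin W$, it was discarded in step 2, because $Q$ is a clique. It is then a neighbour of some answer $q\subseteq g$, and the tree witnessing this reads a forbidden pattern. All of this takes $O(d'\log|V|)$ queries, which is polylogarithmic. ∎

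### 3.2. The algorithm

Given $\mathcal P(\mathfrak M)$ and a number $k$, mark patterns of size at most $k$ as *dead* by the following rules, until nothing changes.

**(inheritance)** A pattern containing a forbidden or dead pattern is dead.

**(counting)** A pattern $p$ is dead if the following system has no non-negative rational solution or has no integer solution. Its unknowns $\xi_q$ are indexed by the patterns $q\supseteq p$ of size at most $k$:
$$\xi_p=1,\qquad \xi_q=0\ \ (q\text{ dead}),\qquad \xi_q=\sum_a\xi_{q\cup\{v\mapsto a\}}\ \ (|q|<k,\ v\notin\operatorname{dom}q).\tag{1}$$

Accept if the empty pattern survives. Patterns contained in a solution never die, so positive inputs are accepted. Both solvability tests take polynomial time [20], so the total time is $|\mathcal P(\mathfrak M)|^{O(k)}$. The answer is invariant under isomorphism.

To analyse the algorithm we use *labelled graphs*. These are non-empty simple graphs, possibly infinite, whose vertices and *arcs* (ordered pairs of adjacent vertices) have labels from finite sets. The label $\sigma$ of $(u,v)$ determines the label of $u$ and the label $\bar\sigma\ne\sigma$ of $(v,u)$. Some arc labels, and the arcs bearing them, are declared *fixed*, and there is a bound on the number of fixed arcs leaving a vertex. A label $\sigma$ is *rigid* if both $\sigma$ and $\bar\sigma$ are fixed.

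The *profile* $\mu$ of a vertex consists of its label and the numbers $n_{\mu\sigma}$ of its outgoing arcs with each fixed label $\sigma$. From now on, $\mu$ ranges over the finitely many profiles that respect the bound and have at least one fixed arc. Let $N_\mu\le\infty$ be the number of vertices with profile $\mu$. The graph is *balanced* if
$$x_\mu=N_\mu\ \ (N_\mu<\infty),\qquad \sum_\mu n_{\mu\sigma}x_\mu=\sum_\mu n_{\mu\bar\sigma}x_\mu\ \ (\sigma\text{ rigid})\tag{2}$$
has integer solutions in which all $x_\mu$ with $N_\mu=\infty$ are arbitrarily large.

Write $[\eta]\in\{0,1\}$ for the truth value of $\eta$.

**Definition 3.** A labelled graph is *definable* in a model $\mathfrak A$ of $T$ if there are quantifier-free formulas $V_\mu(x)$ and $A_\sigma(x,y)$, for rigid $\sigma$, with parameters, and terms $t_1(x),\dots,t_r(x)$, such that each $V_\mu$ has $N_\mu$ solutions in $\mathfrak A$ and $T$ entails, for all values of the parameters,
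$$A_\sigma(x,y)\leftrightarrow A_{\bar\sigma}(y,x),\qquad A_\sigma(x,y)\to\bigvee_l y=t_l(x),\qquad |\{y: A_\sigma(x,y)\}|=\sum_\mu n_{\mu\sigma}[V_\mu(x)].$$

**Lemma 5.** *Let $T$ have a presentation of depth $d$. Then either the inputs accepted with $k=cd$ form a finite interpolant, for some constant $c$, or $T$ has a model in which every definable graph is balanced.*

*Proof.* Let $T^+$ consist of the universal sentences $\forall\boldsymbol x\,\eta$ for which there is a constant $c$ with the following property. For all negative $\mathfrak M$, all $k\ge cd$ and all $\boldsymbol a$, some tree of depth at most $cd$ reads a *dead* pattern under every $g$ with $\mathfrak M_g\not\models\eta(\boldsymbol a)$. Then $T\subseteq T^+$, and the proof of Lemma 3 shows that $T^+$ contains its universal consequences.

Suppose $T^+$ is inconsistent. Then, for some $c$ and $k=cd$, every negative input has a tree of depth at most $k$ whose branches are all dead. The equations (1) for $p=\emptyset$ give $1=0$, so the input is rejected.

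Otherwise, let $\mathfrak A$ be an existentially closed model of the universal theory $T^+$, and consider a graph definable in it. A polyhedron is the sum of a polytope and its recession cone [20]. So there is a number $B$ such that every non-negative solution of (2) is the sum of a vector with entries below $B$ and a non-negative solution of the homogeneous system.

Extend the parameters to a tuple listing all solutions of $V_\mu$ for $N_\mu<\infty$, and $B$ solutions for $N_\mu=\infty$. By existential closure and compactness, a universal formula true of this tuple follows from $T^+$ and a finite part of the diagram of $\mathfrak A$. Hence there is a quantifier-free $\theta(\boldsymbol z)$, satisfied in $\mathfrak A$, which together with $T^+$ implies the following:

- for $N_\mu<\infty$, the solutions of $V_\mu$ are exactly $N_\mu$ specified distinct components of $\boldsymbol z$;
- for $N_\mu=\infty$, $B$ specified distinct components of $\boldsymbol z$ satisfy $V_\mu$.

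We have $\forall\boldsymbol z\,\neg\theta\notin T^+$. So, for $c$ as large as we wish, there are a negative $\mathfrak M$, a number $k\ge cd$, a tuple $\boldsymbol a$ and a surviving branch $p$ on which $\theta(\boldsymbol a)$ evaluates to true. System (1) for $p$ has a non-negative solution and an integer solution. Let $\xi$ be either of them.

For a function $f$ computed by a tree of depth at most $(k-|p|)/2$, put $\xi(f)=\sum_q f(q)\,\xi_{p\cup q}$, summing over the branches $q$ compatible with $p$. Running one tree after another and using (1) shows that this value does not depend on the tree.

Suppose a linear equation between the truth values of some quantifier-free formulas follows from $T^+$ and $\theta(\boldsymbol z)$. Then, for $\boldsymbol z=\boldsymbol a$ and any values of the other variables, it also holds between their $\xi$-values. Indeed, evaluate the formulas and run the tree for the sentence of $T^+$ saying that $\theta$ implies the equation. Every branch compatible with $p$ either satisfies the equation or is dead. We use finitely many such equations, so $c$ can be chosen in advance.

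Put $x_\mu=\sum_b\xi[V_\mu(b)]$, where $b$ ranges over $\mathfrak M$. For $N_\mu<\infty$, the value $[V_\mu(x)]$ is a sum of $N_\mu$ values $[x=z_l]$, so $x_\mu=N_\mu$. For rigid $\sigma$, let $\eta_l(x)$ say that $A_\sigma(x,t_l(x))$ holds and that $t_l(x)$ differs from all earlier terms. Then $T$ entails
$$[A_\sigma(x,y)]=\sum_l[\eta_l(x)\wedge y=t_l(x)],\qquad \sum_l[\eta_l(x)]=\sum_\mu n_{\mu\sigma}[V_\mu(x)].$$
Moreover, $\sum_{b'}\xi[\eta_l(b)\wedge b'=t_l(b)]=\xi[\eta_l(b)]$, since a single tree evaluates both $\eta_l(b)$ and $t_l(b)$. It follows that
$$\sum_{b,b'}\xi[A_\sigma(b,b')]=\sum_\mu n_{\mu\sigma}x_\mu .$$
The left-hand side is the same for $\sigma$ and $\bar\sigma$, so the $x_\mu$ solve (2).

The integer choice of $\xi$ gives an integer solution of (2). The non-negative choice gives a non-negative solution with $x_\mu\ge B$ whenever $N_\mu=\infty$. By the choice of $B$, the homogeneous system has a solution that is positive at all such $\mu$. We may take it to be rational, and hence integer. Adding its multiples to the integer solution shows that the graph is balanced. ∎

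### 3.3. From balanced graphs to finite graphs

We shall use the circular witnessing device of [12] three times. Some objects are placed in disjoint *pools*, each numbered $0$, $1$ or $2$. The *next* pools for an object are those numbered $r+1 \bmod 3$ if it lies in a pool numbered $r$, and those numbered $0$ if it lies in none. If objects choose partners only in their next pools, then no object chooses itself and no two choose each other.

A vertex *carries* its own label and those of its outgoing arcs. A *king* is a vertex carrying a label that only finitely many vertices carry. There are finitely many kings.

**Lemma 6.** *Let $G$ be balanced. Suppose each vertex $u$ is given a set $Y(u)$ of at most $D$ outgoing arcs, containing all the fixed ones and an arc with each arc label that $u$ carries. Then there are a finite labelled graph $H$ and a map $u\mapsto u^*$ from its vertices to those of $G$ such that:*

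1. *$u$ has the profile of $u^*$ and carries only labels carried by $u^*$;*
2. *every king has exactly one preimage, which we identify with it;*
3. *if $u$ is a king or has a non-fixed outgoing arc, then $u$ has at least as many outgoing arcs with each label as $Y(u^*)$ has;*
4. *if there is a fixed arc, in either direction, between $u^*$ and a king, then $u$ is adjacent to that king.*

*Proof.* For each non-fixed arc label carried by infinitely many vertices, choose three pools of $D$ non-kings carrying it. The *hosts* are the kings, the ends of the arcs in $Y(u)$ for kings $u$, and the members of the pools. A host $u$ *wants* the arcs in $Y(u)$, and any other vertex wants its fixed outgoing arcs. Let $Z$ be a finite non-empty set containing the hosts, the ends of the arcs they want, and all vertices of the profiles $\mu$ with $N_\mu<\infty$.

Take a sufficiently large solution of (2). The vertices of $H$ are those of $Z$, with $u^*=u$, together with new ones. For each $\mu$ with $N_\mu=\infty$, add copies $u$ of one vertex $u^*\notin Z$ of profile $\mu$ until there are $x_\mu$ vertices of this profile. Give each $u$ a *slot* for every arc $(u^*,w)$ wanted by $u^*$. In three steps, we fill every slot with an arc bearing the same label.

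*Step 1.* Join $u$ to $w$, as $u^*$ is joined to $w$, in two cases: when $u,w\in Z$ and both arcs between them are wanted, and when $u$ or $w$ is a king. Note that if a king wants an arc to $u^*$, then $u=u^*\in Z$. So the reverse arc $(w,u)$ either fills a slot of $w$, or is non-fixed and leaves a host. This step ensures (4).

*Step 2.* For rigid $\sigma$, equally many $\sigma$-slots and $\bar\sigma$-slots remain, by (2). Pair them into edges so as to maximise the number of adjacent pairs of distinct vertices. We claim that no loops or parallel edges arise.

If any such slots remain, some vertex outside $Z$ carries $\sigma$ or $\bar\sigma$. So do all new vertices of its profile, and Step 1 filled none of their rigid slots. We may therefore assume that Step 2 creates more than $D(2D+2)$ arcs labelled $\sigma$. Their ends are not hosts, and so have degree at most $D$. Suppose one of them, $(u,v)$, is a loop or is parallel to another edge. Choose another, $(u',v')$, whose ends are distinct from and not adjacent to $u$ and $v$. Replacing the two by $(u,v')$ and $(u',v)$ increases the number of adjacent pairs, a contradiction.

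*Step 3.* Consider a remaining slot of $u$, for an arc $(u^*,w)$ labelled $\sigma$. Neither $u$ nor $w$ is a king. Also, $\bar\sigma$ is not fixed: otherwise either $\sigma$ would be rigid, or $u$ would be a host and Step 1 would apply. So there are pools for $\bar\sigma$. Join $u$ to a member of its next such pool to which it is not yet adjacent. One exists, because every edge between $u$ and this pool fills a slot of $u$, and fewer than $D$ of these slots have been filled.

Every arc that fills no slot is non-fixed and leaves a host that carries its label in $G$. This gives (1) and (3), and (2) holds by construction. ∎

### 3.4. From finite graphs to finite models

Assume now that no model of $\varphi\wedge\neg\psi$ has an infinite cell. By compactness, there is a bound $b$ on the size of cells in its models. Apply Lemma 4 successively, for $j=b,\dots,1$, to the formula saying that $y_1<\dots<y_j$ lie in the cell of $x$ and that the previously added functions found no longer tuple. This gives terms listing the cell of $x$.

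For a cell $X$, apply each Skolem function $f_j$ of $T_0$ to the $l$th element of $X$, for $l\le b$, using the last element if $X$ is smaller. The cells of the results are the *witnesses* $F_1X,\dots,F_hX$. Two distinct cells have *mode* $i\in\{1,2\}$ if they lie in one $E_i$-class. Otherwise they have mode $0$ and are called *free*. The *colour* of $X$ consists of its isomorphism type as an ordered relational structure and, for each $t$, the mode of $(X,F_tX)$ or the fact that $F_tX=X$. There are finitely many colours. The *link* of two distinct cells lists the atomic relational facts, other than $<$, between their elements.

Take a finite simple bipartite graph with sides $1$ and $2$ and a non-empty set of coloured edges. Two edges have mode $i$ if they share a vertex on side $i$, and mode $0$ if they are disjoint. Replace each edge by a cell of its colour. We obtain a finite model of $\varphi\wedge\neg\psi$ if, for $i=0,1,2$, the pairs of mode $i$ can be linked as follows.

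**($\mathrm{L}_i$)** Every pair is linked like some pair of cells with the same colours and mode $i$ in a model of $T_0$. Whenever the colour of an edge $e$ gives $F_t$ mode $i$, some pair $(e,e')$ is coloured and linked like $(X,F_tX)$, for a cell $X$ in a model of $T_0$.

Indeed, $E_i$ then relates the elements whose edges share a vertex on side $i$, the universal conjuncts hold, and every element has its witnesses.

For $i=1,2$, a finite family of coloured objects is *$i$-feasible* if ($\mathrm{L}_i$) can be met when all its pairs have mode $i$. This depends only on the multiset of colours. A colour is *$i$-royal* if no $E_i$-class in a model of $T_0$ has two cells of that colour. Duplicating a member whose colour is not $i$-royal preserves $i$-feasibility: copy its links, and link the twins like two cells of that colour in one class.

**Lemma 7.** *Let $\mathcal X_0$ be a set of at most $r$ cells of an $E_i$-class in a model of $T_0$. Obtain $\mathcal X_{j+1}$ from $\mathcal X_j$ by adding the witnesses of mode $i$ of its members. Then some $\mathcal X_j$ is $i$-feasible, with $j$ bounded in terms of $r$ and $T_0$.*

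*Proof.* Call a cell of $\bigcup_j\mathcal X_j$ *scarce* if its colour occurs finitely often in this union. Choose $j$ so that $\mathcal X_j$ contains the scarce cells, their witnesses of mode $i$, and three pools of $h$ cells of every other colour in the union. If $X\in\mathcal X_j$ and its witness $F_tX$ of mode $i$ are both non-scarce, relink $X$ to the $t$th member of its next pool of the colour of $F_tX$, copying the link of $(X,F_tX)$. Keep all other links. Then ($\mathrm{L}_i$) holds. For each $j$, the feasibility of $\mathcal X_j$ is a first-order property, so compactness gives the bound. ∎

The *skeleton* of an $E_i$-class is the first $i$-feasible $\mathcal X_j$ obtained from the set $\mathcal X_0$ of its cells with $i$-royal colours. It may be empty. For each $i$ and each $i$-royal colour, apply Lemma 4 to the formula saying that $y$ is the least element of a cell of this colour in the $E_i$-class of $x$. Let $T$ be the resulting theory. It has an efficient presentation. In its models, the elements of the skeletons of the two classes of $x$ are among the values of finitely many fixed terms in $x$, and membership in these skeletons is quantifier-free.

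**Lemma 8.** *If $T$ has a model $\mathfrak A$ in which every definable graph is balanced, then $\varphi\wedge\neg\psi$ has a finite model.*

*Proof.* *Special classes.* For each colour, take a maximal set of pairwise free cells of that colour in $\mathfrak A$. Let $\mathcal S$ consist of the $E_1$- and $E_2$-classes of the members of those sets that are finite. The *sort* of a cell consists of its colour and the classes of $\mathcal S$ containing it. A cell is *rare* if its sort has finitely many cells.

Every infinite sort has infinitely many cells no two of which share a class outside $\mathcal S$. If the sort mentions a class of $\mathcal S$, this holds because distinct cells share at most one class. If it mentions none, the maximal free set of its colour must be infinite, and almost all members of that set avoid $\mathcal S$. From such cells, choose three pools of size $h+2$ for each infinite sort.

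Call the rare cells, their witnesses and the members of these pools *named*. The *special* classes are those in $\mathcal S$ and the classes of named cells. There are finitely many.

*The graph.* Let $G$ be the bipartite graph whose vertices are the $E_1$- and $E_2$-classes, labelled by their sides, and whose edges are the cells. The *shade* of a cell records its colour, the special classes containing it, and, for each $i$, whether it is in the skeleton of its $E_i$-class. Label an arc by the side of its source and the shade of its cell. The arc is fixed if the cell is in the skeleton of the source.

Represent a class with a non-empty skeleton by the least element of that skeleton, and take one parameter from each special class. Let $V_\mu(x)$ say that $x$ represents a class of profile $\mu$. Let $A_\sigma(x,y)$ say that $x$ and $y$ represent the source and the end of an arc labelled $\sigma$. For rigid $\sigma$, the cell of this arc lies in both skeletons, so $y$ is the value of one of finitely many terms in $x$. Thus $G$ is definable, and hence balanced.

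By Lemma 7, every $E_i$-class $u$ has an $i$-feasible set $Y(u)$ of cells, of uniformly bounded size, that contains its skeleton and a cell of each shade occurring in $u$. Let $H$ be given by Lemma 6. It remains to link the edges of $H$.

*Modes 1 and 2.* At a vertex $u$ on side $i$, the multiset of colours is either that of the skeleton of $u^*$, or that of $Y(u^*)$ with extra copies of the colours of some non-skeletal cells. These colours are not $i$-royal. In both cases the multiset is $i$-feasible, so ($\mathrm{L}_i$) can be met.

*Mode 0.* Special classes are kings of $G$, and an edge of $H$ meets a special class exactly when its shade says so. A named cell is the only cell of its shade. By Lemma 6(3) and simplicity, $H$ has exactly one edge of that shade, and we identify the two. For each edge $e$, choose a cell $e^*$ of the same shade, and give $e$ the sort of $e^*$.

If $e$ is disjoint from a rare cell $X$, then $e^*$ and $X$ are free, and conversely. Link $(e,X)$ like $(e^*,X)$. This provides all rare witnesses of mode $0$. It also provides all witnesses of mode $0$ for rare cells, since these witnesses are named.

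Next, suppose $e^*$ and $F_te^*$ are free and neither is rare. Then $e$ shares no class of $\mathcal S$ with the cells of the sort of $F_te^*$. So it meets at most two members of its next pool of that sort. Choose another member, not yet used by $e$, and copy the link of $(e^*,F_te^*)$.

Any remaining disjoint edges $e,e'$ have infinite sorts with no common class of $\mathcal S$. Hence $e^*$ is free from some member of a pool of the sort of $e'$, and we copy the link of that pair. Now ($\mathrm{L}_0$) holds. ∎

Since $\varphi\models_{\rm fin}\psi$, Lemma 8 excludes the second alternative of Lemma 5. We obtain:

**Theorem 9.** *Let $\varphi,\psi$ be $\mathsf{FO^22E}$-sentences such that $\varphi\models_{\rm fin}\psi$ and no model of $\varphi\wedge\neg\psi$ has an infinite cell. Then $\varphi$ and $\psi$ have a finite interpolant decidable in quasi-polynomial time.*

The condition on cells holds, for example, if $\varphi$ or $\neg\psi$ says that $E_1\cap E_2$ is the identity. It does not matter which of $E_1,E_2$ are shared.

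## 4. Hardness of Interpolants for $\mathsf{FO^22E}$

A large cell can hold a long conjunction of literals. We use this to let $\neg\psi$ describe a propositional refutation, while $\varphi$ describes a satisfying assignment. An interpolant must then separate the canonical pair [21] of the proof system, which is a form of Nullstellensatz [22] over $\mathbb F_2$.

A *monomial* is a set of propositional literals, read as a conjunction and written as a product. The empty monomial is $1$. Let $F$ be a set of monomials containing $p\bar p$ for each of its variables $p$. It is *satisfiable* if some assignment makes all its members false. An *identity* is either a single monomial that includes a member of $F$, or a sum $m+mp+m\bar p$ in which the variable $p$ does not occur in $m$.

For formal sums of monomials modulo 2, write $f\equiv f'$ *at cost* $s$ if $f+f'$ is a sum of at most $s$ identities. Multiplying by a monomial does not increase the cost, since a product $m'(m+mp+m\bar p)$ in which $m'$ mentions $p$ collapses to one monomial including $p\bar p$. A *refutation* shows that $1\equiv0$. Every unsatisfiable $F$ has one, obtained by splitting on all variables.

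The shared signature is $\varrho=\{E_1,E_2,S,N,C,K\}$. The structure $\mathfrak M(F,s)$ has domain
$$\{1,\dots,s\}\times\{1,\dots,3s\}\times(\mathrm{Lit}\sqcup F),$$
where $\mathrm{Lit}$ is the set of literals. The relations $E_1$, $E_2$ and $S$ express equality of the first, second and third coordinates. We call $E_1$-classes *rows* and $E_2$-classes *columns*. The relation $N$ joins elements whose third coordinates are complementary literals, $K$ marks the members of $F$, and $C$ joins each member of $F$ to its literals in the same cell. Let
$$\begin{aligned}\varphi={}&\forall x,y\,\big(S(x,y)\to(A(x)\leftrightarrow A(y))\big)\wedge\forall x,y\,\big(N(x,y)\to(A(x)\leftrightarrow\neg A(y))\big)\wedge{}\\&\forall x\,\big(K(x)\to\exists y\,(C(x,y)\wedge\neg A(y))\big)\wedge\forall x\,\big(E_1(x,x)\to E_2(x,x)\big).\end{aligned}$$
The last conjunct only makes $E_1$ and $E_2$ available to the interpolant, so our lower bounds also hold without it.

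In the intended models of $\neg\psi$, a predicate $B$ marks the literals of a monomial in a cell. A row holds an identity, either in three cells marked $P_0,P_1,P_2$, with $V$ marking the new literals, or in one cell marked $P_3$. A column holds two equal monomials, marked $Q_1,Q_2$, or the unpaired monomial $1$, marked $Q_0$. Put
$$\mathit{copy}_i^U(x)=\exists y\,\big(E_i(x,y)\wedge S(x,y)\wedge U(y)\wedge B(y)\big).$$
We define $\neg\psi$ as the conjunction of the universal closures of the following formulas.

**(roles)** The $P_i$ are pairwise disjoint, and so are the $Q_j$;
$\bigvee_iP_i(x)\leftrightarrow\bigvee_jQ_j(x)$;
$E_1(x,y)\wedge E_2(x,y)\wedge U(x)\to U(y)$, for each $U$ among the $P_i$ and $Q_j$.

**(rows)** $E_1(x,y)\wedge P_i(x)\wedge P_i(y)\to E_2(x,y)$, for $i\le3$;
$P_i(x)\to\exists y\,(E_1(x,y)\wedge P_j(y))$, for $i,j\le2$.

**(columns)** $E_2(x,y)\wedge Q_j(x)\wedge Q_j(y)\to E_1(x,y)$, for $j\le2$;
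$Q_i(x)\to\exists y\,(E_2(x,y)\wedge Q_j(y))$ and $Q_i(x)\wedge B(x)\to\mathit{copy}_2^{Q_j}(x)$, for $\{i,j\}=\{1,2\}$.

**(splitting)** $P_0(x)\wedge B(x)\to\mathit{copy}_1^{P_i}(x)$ and $P_i(x)\wedge B(x)\wedge\neg V(x)\to\mathit{copy}_1^{P_0}(x)$, for $i=1,2$;
$P_0(x)\to\exists y\,(E_1(x,y)\wedge P_i(y)\wedge B(y)\wedge V(y))$, for $i=1,2$;
$E_1(x,y)\wedge P_1(x)\wedge V(x)\wedge P_2(y)\wedge V(y)\to N(x,y)$.

**(axioms)** $P_3(x)\to\exists y\,\big[E_1(x,y)\wedge K(y)\wedge\forall x\,\big(C(y,x)\to E_1(y,x)\wedge P_3(x)\wedge B(x)\big)\big]$.

**(root)** $\exists x\,Q_0(x)$; $\ Q_0(x)\to\neg B(x)$; $\ Q_0(x)\wedge Q_0(y)\to E_2(x,y)$.

Both sentences are equality-free, and all their non-shared symbols are unary.

**Lemma 10.** *We have $\varphi\models_{\rm fin}\psi$. The structure $\mathfrak M(F,s)$ is positive if $F$ is satisfiable, and negative if $F$ has a refutation of cost $s$.*

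*Proof.* In a finite model of $\varphi\wedge\neg\psi$, consider the cells marked by some $P_i$, or equivalently by some $Q_j$. Call such a cell *true* if all its $B$-elements are in $A$.

Cells marked $P_3$ are false, by **(axioms)**. A row contains either no cells marked $P_0,P_1,P_2$, or one of each. If its $P_0$-cell is false, so are the other two. If its $P_0$-cell is true, exactly one of the other two is true, because their $V$-elements have opposite $A$-values. Counting by rows, the number of true cells is therefore even.

A column contains either no cells marked $Q_1,Q_2$, or one of each, and these have the same truth value. There is exactly one $Q_0$-cell, and it is true. Counting by columns, the number of true cells is odd, a contradiction.

A satisfying assignment provides the predicate $A$. Given a refutation, put each identity in its own row. Pair up equal monomials, leaving one occurrence of $1$, and give each pair and this occurrence its own column. The monomials of an identity are distinct, so no cell is used twice. The intended marking satisfies $\neg\psi$. ∎

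**Theorem 11.** *No finite interpolant for $\varphi$ and $\psi$ is definable in the finite-variable infinitary counting logic $C^\omega_{\infty\omega}$. In particular, none is definable in $\mathsf{FO}$ or in fixed-point logic with counting.*

*Proof.* For every $k$, there are a solvable and an unsolvable system of three-variable equations over $\mathbb F_2$ that agree on all $k$-variable counting sentences [23]. Listing the monomials that violate the equations is a first-order interpretation. So, for every $k$, there are a satisfiable $F$ and an unsatisfiable $F'$ whose structures of literals and monomials agree in the same sense. Let $s$ be the cost of a refutation of $F'$. A winning strategy in the bijective $k$-pebble game [24] extends to $\mathfrak M(F,s)$ and $\mathfrak M(F',s)$ by the identity on the first two coordinates. By Lemma 10, every interpolant separates these two structures. ∎

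For the circuit lower bound, we translate constraint systems into sets of monomials. Let $\mathcal P$ have $n^{O(1)}$ variables and values, and let $w\ge1$. Take a propositional variable $x_p$ for each pattern $p$ of size at most $w$. For a pattern $p$ of any size, let $\hat p$ be the product of the $x_{v\mapsto a}$ with $p(v)=a$. The set $F(\mathcal P,w)$ consists of the monomials
$$x_p\bar x_p,\qquad\bar x_p\,\hat p,\qquad\prod_a\bar x_{v\mapsto a},\qquad x_p\,x_{v\mapsto a}\ \ (v\in\operatorname{dom}p,\ p(v)\ne a),\qquad\hat p\ \ (p\text{ forbidden}).$$
It is satisfiable if $\mathcal P$ has a solution.

A *condition* $\gamma$ is a property of total assignments decided by a tree of depth at most $w$. Let $\langle\gamma\rangle$ be the product of the $\bar x_p$ over all patterns $p$ of size at most $w$ that force $\gamma$ to fail. For a list $\Gamma$ of conditions, let $\langle\Gamma\rangle=\prod_{\gamma\in\Gamma}\langle\gamma\rangle$.

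**Lemma 12.** *Let $f$ be a sum of $n^{O(1)}$ products of at most two monomials $\langle\gamma\rangle$, where each $\gamma$ is decided by one of three given trees of depth at most $w$. Suppose that, under every assignment, either the corresponding sum of products of truth values is even, or the three trees together read a forbidden pattern. Then $f\equiv0$ at cost $n^{O(w)}$.*

*Proof.* Fix a variable $v$ and write $x_a$ for $x_{v\mapsto a}$. Successive splitting gives $1\equiv\sum_ax_a\prod_{a'<a}\bar x_{a'}+\prod_a\bar x_a$. Since $\prod_a\bar x_a\equiv0$ and $x_ax_{a'}\equiv0$ for $a\ne a'$, we get $1\equiv\sum_ax_a$. Hence $1\equiv\sum_q\hat q$, where $q$ ranges over the branches obtained by running the three trees in turn.

If $\gamma$ fails on $q$, then $\hat q\langle\gamma\rangle$ includes some $\bar x_p\hat p$, so $\hat q\langle\gamma\rangle\equiv0$. If $\gamma$ holds on $q$, then every $p$ occurring in $\langle\gamma\rangle$ is incompatible with $q$. In that case $\hat qx_p\equiv0$, and so $\hat q\langle\gamma\rangle\equiv\hat q$. Thus $\hat qf\equiv0$ for every $q$, and we sum over $q$. ∎

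Let $H$ be a $2n\times3n$ matrix over $\mathbb F_2$, let $z\in\mathbb F_2^{2n}$, and let $t\le n$. Put $H_{i,0}=0$. The system $\mathcal P(H,z,t)$ has variables $\pi_1,\dots,\pi_t\in\{0,\dots,3n\}$ and bits $y_{i,l}$, and forbids the violations of
$$y_{i,0}=0,\qquad y_{i,l}=y_{i,l-1}+H_{i,\pi_l},\qquad y_{i,t}=z_i .$$
It has a solution if $z=He$ for some $e$ of weight at most $t$. A *violated check* is a vector $\lambda H$ with $\lambda z=1$.

Many violated checks with small overlaps rule out a solution. This is the witness of Feige, Kim and Ofek [25], which Tzameret [26] connected with interpolation. Its soundness uses a pigeonhole argument, which we carry out modulo 2 by the tree compression of Paris, Wilkie and Woods [27], with least preimages as in work on range avoidance [28, 29, 30].

**Lemma 13.** *Let $t\nu\le2^\ell\le n$ and $w=2\ell^2+2$. Suppose there is a family of $2^{\ell+1}$ violated checks such that every coordinate lies in the supports of at most $\nu$ of them. Then $F(\mathcal P(H,z,t),w)$ has a refutation of cost $2^{O(\log^3n)}$.*

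*Proof.* Index the checks by strings $a\in\{0,1\}^{\ell+1}$, and let $W_a$ be their supports. Lemma 12 gives
$$\langle y_{i,l}=1\rangle+\langle y_{i,l-1}=1\rangle\equiv\sum_jH_{i,j}\langle\pi_l=j\rangle,\qquad\langle y_{i,0}=1\rangle\equiv0,\qquad\langle y_{i,t}=1\rangle\equiv z_i.$$
Summing over $l$, and over the rows that form the check $a$, yields
$$\sum_l\sum_{j\in W_a}\langle\pi_l=j\rangle\equiv1.\tag{3}$$

Below, $b$ and its variants range over $\{0,1\}^\ell$. Encode the pairs $(l,r)$, for $1\le l\le t$ and $1\le r\le\nu$, by distinct strings $b$. Let $h(b)$ be the $r$th string $a$ with $\pi_l\in W_a$, or the zero string if this is undefined. The value $h(b)$ is found with one query.

For $j\in W_a$, the condition $\pi_l=j$ implies $h(b)=a$ for a particular $b$. Multiplying (3) by $\prod_b\langle h(b)\ne a\rangle$ therefore shows that this product is $\equiv0$. Splitting successively on the conditions $h(b)=a$, we obtain
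$$\sum_b\langle h(b)=a\rangle\prod_{b'<b}\langle h(b')\ne a\rangle\equiv1\qquad\text{for every }a.\tag{4}$$
So far the cost is $n^{O(w)}$.

Extend $h$ to longer strings by $h(bc)=h(b)c$. Applying it $\ell$ times to $b$ gives a string $h_0(b)h_1(b)$ with two halves of length $\ell$. For a binary string $u=u_1\dots u_r$, put $h_u=h_{u_r}\circ\dots\circ h_{u_1}$. For $|u|=\ell$, let $\delta(u)$ be the bitwise complement of $h_u(u)$. Define lists of conditions by downward recursion:
$$\begin{aligned}\Gamma_u(b)&=\big(b=\delta(u)\big)&&\text{if }|u|=\ell,\\ \Gamma_u(b_0b_1)&=\Gamma_{u0}(b_0),\ \Gamma_{u1}(b_1)&&\text{if }|u|<\ell,\\ \Gamma_u(bc)&=\big(b'<b\to h(b')\ne h(b)\big)_{b'},\ \Gamma_u(h(b)c)&&\text{if }|u|<\ell,\ |c|<\ell.\end{aligned}$$
In the last line, the $i$th condition of $\Gamma_u(h(b)c)$ first computes $a=h(b)$ and then tests the $i$th condition of $\Gamma_u(ac)$. The lists have length $n^{O(1)}$, and each condition needs at most $w$ queries.

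We claim that $\sum_v\langle\Gamma_u(v)\rangle\equiv1$, where $v$ ranges over the strings of any one admissible length. For the first line, this is Lemma 12. For the second, multiply the claims for $u0$ and $u1$, which increases the cost by a factor of at most $2^\ell+1$. For the third, split on the value of $h(b)$ and replace the conditions one at a time by Lemma 12:
$$\langle\Gamma_u(bc)\rangle\equiv\sum_a\langle h(b)=a\rangle\prod_{b'<b}\langle h(b')\ne a\rangle\cdot\langle\Gamma_u(ac)\rangle .$$
Summing over $b$ and using (4) gives $\sum_b\langle\Gamma_u(bc)\rangle\equiv\sum_a\langle\Gamma_u(ac)\rangle$. Summing over $c$ proves the claim at an additional cost of $n^{O(w)}$.

For the empty string $\varepsilon$, we thus have $\sum_b\langle\Gamma_\varepsilon(b)\rangle\equiv1$ at cost $(2^\ell+1)^\ell n^{O(w)}=2^{O(\log^3n)}$. The list $\Gamma_\varepsilon(b)$ contains the condition $h_u(b)=\delta(u)$ for every $u$ of length $\ell$. For $u=b$, this condition never holds. So each summand is $\equiv0$, and $1\equiv0$. ∎

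We use LPN in the noise regime of Alekhnovich's cryptosystem [31]. Let $G$ be a uniform $n\times3n$ matrix over $\mathbb F_2$. A *sample* is $rG+e$, where $r$ is uniform and the bits of the *noise vector* $e$ are independently $1$ with probability $\eta=1/(14\sqrt n)$.

**(LPN)** No circuits of quasi-polynomial size distinguish $G$ with a sample from $G$ with a uniform vector, with advantage at least $1/(5n)$ for all large $n$.

The best attacks we know of take time exponential in about $\sqrt n$.

**Theorem 14.** *Under **(LPN)**, no finite interpolant for $\varphi$ and $\psi$ is computable by circuits of quasi-polynomial size.*

*Proof.* Suppose one is. Put $t=\lfloor6\eta n\rfloor$ and $\nu=\lfloor2\eta n\rfloor$, and choose $\ell$ with $n/16<2^\ell\le n/8$. Then $t\nu\le12n/196<2^\ell$. Let $w$ and the cost bound $s$ be as in Lemma 13. Let $I(H,z)$ be the value of the interpolant on $\mathfrak M(F(\mathcal P(H,z,t),w),s)$. This structure can be built in time $2^{O(\log^3n)}$, so $I$ has circuits of quasi-polynomial size.

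Let $H$ consist of the rows of $G$ and $n$ independent samples $r_iG+e_i$. A further noise vector $e$ has weight at most $t$ with probability $1-o(1)$, and then $I(H,He)=1$.

On the other hand, $e_i=\lambda_iH$ for linearly independent vectors $\lambda_i$. For uniform $z$, the bits $\lambda_iz$ are therefore independent and uniform. By Chernoff bounds, with probability $1-o(1)$, at least $n/4\ge2^{\ell+1}$ of the $e_i$ are violated checks and no coordinate lies in more than $\nu$ of their supports. In that case $I(H,z)=0$, by Lemmas 13 and 10. Thus
$$\Pr[I(H,He)=1]-\Pr[I(H,z)=1]=1-o(1).$$

Replace the samples in $H$ by uniform rows, one at a time. If some replacement changes either probability by at least $1/(5n)$, we have a distinguisher, since the other rows can be generated from $G$.

Otherwise the difference is at least $3/5-o(1)$ for uniform $H$. Given $G$ and a vector $v$, let $H$ be a random basis of the space orthogonal to the rows of $G$. Up to an exponentially small error caused by rank defects, $H$ is a uniform $2n\times3n$ matrix. Moreover, $Hv=He$ if $v$ is a sample, and $Hv$ is uniform if $v$ is. So $I(H,Hv)$ is a distinguisher. In either case, fixing the random choices gives circuits that contradict **(LPN)**. ∎

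## 5. Interpolants for Guarded, Counting and Description Logics

Apart from **(root)**, all formulas in Section 4 can be written with guards. With a constant $c$, we can replace **(root)** by $Q_0(c)\wedge\forall x\,(Q_0(x)\to\neg B(x)\wedge E_2(c,x))$, and Lemma 10 is unaffected. Conversely, $\mathsf{GF^22E_c}$ translates into $\mathsf{FO^22E}$ using singleton predicates. This gives:

**Theorem 15.** *Theorem 9 holds for $\mathsf{GF^22E_c}$. Without the condition on cells, some finitely valid $\mathsf{GF^22E_c}$-implication has no finite interpolant in $C^\omega_{\infty\omega}$ and, under **(LPN)**, none with circuits of quasi-polynomial size.*

The formulas of Section 4 can also be written with intersections and negations of roles, without inverses. So both lower bounds apply to the description logic $\mathcal{ALC}^{\cap,\neg,\mathit{id}}\mathsf{2E}$ of [2].

For counting quantifiers, Lemma 4 is not needed, and the algorithm runs in polynomial time.

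**Theorem 16.** *Any $\mathsf{C^2}$-sentences with $\varphi\models_{\rm fin}\psi$ have a finite interpolant decidable in polynomial time.*

*Proof.* With fresh predicates, every $\mathsf{C^2}$-sentence can be put in the form $\forall x,y\,\alpha\wedge\bigwedge_j\forall x\,\exists^{=1}y\,R_j(x,y)$, with $\alpha$ quantifier-free, so that its models are exactly the reducts of the models of this form [32]. Do so for $\varphi$ and $\neg\psi$, and replace each counting conjunct by $\forall x,y\,(R_j(x,y)\leftrightarrow y=f_j(x))$. Let $T$ consist of the two resulting sentences and the axioms for $<$, and let $m$ be the number of functions $f_j$.

The proof of Lemma 2 gives a polynomial-time presentation of $T$ of depth $1$. With constant $k$, the algorithm runs in polynomial time. By Lemma 5, it remains to exclude a model $\mathfrak A$ of $T$ in which every definable graph is balanced.

Given such a model, join two distinct elements if one is the image of the other under some $f_j$. Label vertices and arcs by their atomic relational types, including $<$, so that $\bar\sigma\neq\sigma$. An arc $(u,v)$ is fixed if some $R_j(u,v)$ holds. This graph is definable, with the terms $f_j(x)$. Let $Y(u)$ consist of the fixed arcs leaving $u$ and one arc with each other arc label carried by $u$. Take $H$ from Lemma 6, and interpret the predicates other than $<$ on its vertices and edges according to the labels.

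Let $u,v$ be distinct non-adjacent vertices of $H$. If one of them is a king, then $u^*,v^*$ are distinct and non-adjacent by Lemma 6(2) and (4), and we copy their type. Otherwise both vertex labels occur infinitely often in $\mathfrak A$. Take disjoint sets of $2m+1$ elements with these labels. At most $2m(2m+1)$ of the pairs between them are adjacent, so we can copy the type of a non-adjacent pair.

All types in the resulting structure occur in $\mathfrak A$. Every element has exactly one $R_j$-successor, because its profile is that of an element of $\mathfrak A$. We have built a finite model of $\varphi\wedge\neg\psi$, a contradiction. ∎

Beth's argument now gives a consequence for definitions. If a signature $\varrho$ determines a predicate in all finite models of a fixed $\mathsf{C^2}$-sentence, then the predicate can be computed from the $\varrho$-reduct in polynomial time. This applies, in particular, to $\mathcal{ALCQIO}$-ontologies.

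## 6. Open Problems

Under **(LPN)**, the restriction on cells in Theorem 9 cannot be dropped. The following questions remain.

- Can the bound in Theorem 9 be made polynomial? Lemma 4 is the only source of superpolynomial cost.
- Can polynomial-time interpolants for $\mathsf{FO^22E}$ be excluded assuming only the polynomial hardness of LPN? Do interpolants decidable in time $2^{n^{o(1)}}$ always exist?
- Is it decidable whether a given implication of $\mathsf{FO^22E}$ or $\mathsf{C^2}$ has an $\mathsf{FO}$-definable finite interpolant?
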